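# Sufficiently deep constant inertia accelerates a maximal-residual CQ algorithm for the split feasibility problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J25, 65K05, 90C25

**Keywords:** Split feasibility problem; Multiple output sets; Multi-step inertia; Maximal residual; Rate of convergence

**Abstract.** We study the consistent split feasibility problem with $N$ output sets, treating the input set as one more output set. The CQ iteration that uses only the most violated sets has worst-case residual of order $n^{-1/2}$ after $n$ steps. We prove that multi-step inertia, together with a small anchoring term, improves this order. For every $\varepsilon>0$, inertia of depth $O(N/\varepsilon)$ gives residual $O(n^{-2/3+\varepsilon})$ in arbitrary Hilbert spaces. In dimension $d$, depth $O(d/\varepsilon)$ gives $O(n^{-1+\varepsilon})$ for any number of sets, and no method with prescribed coefficients has an exponent above $1$. The parameters are constant during the run and are chosen from $n$, the depth, $N$ or $d$, and a bound on the operator norms. Under a global error bound with known constant $\kappa$, no anchor is needed, and the cost of halving the residual falls from order $\kappa^2$ to $\kappa^{3/2+\varepsilon}$ and $\kappa^{1+\varepsilon}$, respectively. The implied constants depend on the depth and are very large. Whether $2/3$ is optimal remains open.

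## 1. Introduction

Let $H,H_1,\dots,H_N$ be real Hilbert spaces, let $C\subset H$ and $Q_l\subset H_l$ be nonempty closed convex sets, and let $T_l:H\to H_l$ be bounded linear operators. The split feasibility problem with multiple output sets [2] asks for a point of
$$\Gamma:=C\cap\bigcap_{l=1}^N T_l^{-1}(Q_l).\tag{1.1}$$
For $N=1$ this is the problem of Censor and Elfving [4], for which Byrne [5] designed the CQ algorithm. We put $T_0=\mathrm{Id}$ and $Q_0=C$, fix $L\ge\max_l\|T_l\|^2$, and measure infeasibility by the residual
$$\Delta(x):=\max_{0\le l\le N}\operatorname{dist}(T_lx,Q_l).$$
Let $\mathcal A(x)$ be the set of maximizing indices. Reich, Tuyen and Ha [3] proposed to apply adjoints only at the most violated sets, that is, to use directions
$$\sum_{l\in\mathcal A(x)}\lambda_lT_l^*(\mathrm{Id}-P_{Q_l})T_lx,\qquad \lambda_l\ge0,\quad\sum_l\lambda_l=1.\tag{1.2}$$
With step $1/L$, the usual Fejér estimate shows that one of the first $n$ iterates has residual at most $R\sqrt{L/n}$, where $R=\operatorname{dist}(x_0,\Gamma)$. Two lines in the plane already attain this order.

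Inertial terms, which go back to Polyak [6], are often added to such methods to speed them up. Okeke, Okorie, Nwakpa and Mewomo [1] combined maximal-residual directions with constant two-step inertia. Their goals were acceleration and strong convergence without the on-line rule, which forces the inertial terms to vanish. Their evidence for acceleration is numerical. This raises the following question.

> Can inertia with constant coefficients improve the order of convergence of a method that sees only the directions (1.2)?

The difficulty is that (1.2) is a subgradient of the nonsmooth function $\Delta^2/2$, and it jumps whenever the active set changes. For general nonsmooth problems in high dimension, momentum cannot improve the order $n^{-1/2}$ [10,11]. Fixing the dimension is known to remove a logarithmic loss for the last iterate of the subgradient method [12], but the exponent remains $1/2$. Momentum versions of Motzkin's method converge linearly [13], and fully greedy accelerated coordinate descent has a fast rate under an extra condition on its trajectory [14]. We know of no earlier positive answer to the question above for general convex sets.

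Methods of other kinds do reach residual of order $1/n$ for fixed $N$. Nesterov's method [15] does so by using all the adjoints at every step. The bundle-level method of Lin and Zhang [17], which builds on [16], does so by computing its coefficients from a quadratic program at every step. Our subject is what constant inertia achieves by itself.

We answer the question affirmatively, provided that $\Gamma\neq\emptyset$ and the inertia is deep enough. Our scheme has depth $J$ and uses the aggregated momentum of Lucas, Sun, Zemel and Grosse [7]. Danilova [8] analysed that device for smooth objectives and obtained rates matching those of the heavy-ball method. We prove the following.

1. With a constant anchoring weight and parameters tuned to a sufficiently large $n$, every iterate from the $n$-th onward has residual at most $K\sqrt L\,R\,n^{-\alpha}$, where $K$ depends only on $J$ (Theorem 4.1). One can take
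$$\alpha\ge\frac23-\frac{10N+20}{3(J+1)}\quad\text{for any }H\text{ and }J\ge5N+10,\tag{1.3}$$
$$\alpha=1-\frac{5d+3}{J+1}\quad\text{for }\dim H=d\text{ and }J\ge5d+3.\tag{1.4}$$
In particular, $\alpha>1/2$ in every Hilbert space once $J\ge20N+40$.
2. Under a global error bound with known constant $\kappa$, the unanchored scheme converges linearly, at a cost of order $\kappa^{1/\alpha}$ per halving of the residual (Theorem 3.9).
3. Outputs of longer and longer anchored runs converge in norm to $P_\Gamma x_0$. This needs neither an on-line rule nor knowledge of $L$ (Corollary 4.2).

Unlike [1], we use a constant step size and enforce $C$ through the residual. We make no claim about depth two.

The main step is Lemma 3.6. Jumps of the direction inject energy, which weak damping could allow to accumulate. We show that a dichotomy holds on every time scale. Either the averaged velocity is nearly constant, and the injected energy does not reach the next scale, or the velocity changes in some direction along which all the subgradients are small. The second alternative can be used only $N+1$, respectively $d$, times. The storage functions in the proof are in the spirit of the dissipativity approach of [18], and a double induction on time and size recalls Robinson's analysis of fictitious play [19].

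Section 2 fixes notation. Section 3 contains the algorithm, the energy estimates and the linear rate. Section 4 treats problems without an error bound. Section 5 gives examples that limit possible improvements.

## 2. Preliminaries

We write $|\cdot|$ for the norm of $H$. The notation $a\lesssim b$ means $a\le Kb$ with $K$ depending only on the integer $J$. The letter $K$ denotes such constants. An *interval* is a finite set of consecutive integers.

**Lemma 2.1** ([20]).

(i) *If $Q$ is nonempty, closed and convex and $T$ is bounded and linear, then $x\mapsto\frac12\operatorname{dist}(Tx,Q)^2$ is convex. Its gradient is $T^*(\mathrm{Id}-P_Q)T$, which is $\|T\|^2$-Lipschitz.*

(ii) *If $\varphi$ is convex with $\Lambda$-Lipschitz gradient, then*
$$|\nabla\varphi(x)-\nabla\varphi(y)|^2\le2\Lambda\big(\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\big).$$
*If also $\varphi\ge0$, then $|\nabla\varphi|^2\le2\Lambda\varphi$.*

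**Definition 2.2.** Fix an integer $m\ge2$ and put
$$\tau_i=m^i,\qquad\beta_i=\frac{\tau_i}{1+\tau_i},\qquad\omega^i_s=(1-\beta_i)\beta_i^s.$$
For a sequence $(a_t)_{t\in\mathbb Z}$ that is constant for $t<0$, set
$$\partial a_t=a_t-a_{t-1},\qquad(A_ia)_t=\sum_{s\ge0}\omega^i_sa_{t-s}.$$

**Lemma 2.3.** *We have $(\mathrm{Id}+\tau_i\partial)A_i=\mathrm{Id}$ and $(\tau_k-\tau_i)A_iA_k=\tau_kA_k-\tau_iA_i$. Also, $\beta_i^{\tau_i}\le1/2$, and $\omega^i_s\ge\exp(-5)/(2\tau_i)$ for $0\le s\le5\tau_i$.*

*Proof.* The first identity is immediate. For the second, multiply $\tau_k(\mathrm{Id}+\tau_i\partial)-\tau_i(\mathrm{Id}+\tau_k\partial)=(\tau_k-\tau_i)\mathrm{Id}$ by $A_iA_k$. The bounds follow from $2\le(1+1/\tau_i)^{\tau_i}\le\exp(1)$. □

**Lemma 2.4.**

(i) *If $0\le a_t\le c$ on an interval $I$, where $c>0$, then $I$ splits into at most $1+2c^{-1}\sum_Ia_t$ intervals, each with sum at most $c$.*

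(ii) *If $w:I\to[0,1]$ is unimodal, then $\sum_Iw_tp_t\le\max_{I'}\sum_{I'}p_t$, where $I'$ ranges over the possibly empty subintervals of the support of $w$.*

*Proof.* For (i), cut greedily, so that any two consecutive pieces have total sum above $c$. For (ii), integrate over the superlevel sets of $w$. □

## 3. Linear convergence result

**Assumption 3.1.** The spaces, sets, operators and the number $L$ are as in Section 1, and $\Gamma\ne\emptyset$.

**Assumption 3.2.** The integers $J>h\ge1$ satisfy at least one of the conditions

(a) $3h\ge J+10N+16$;

(b) $\dim H=d<\infty$ and $h\ge5d+2$.

Moreover, $m\ge m_0$, where $m_0$ is sufficiently large in terms of $J$ alone, and
$$0<\gamma\le m^{-2h}/L,\qquad0\le\sigma\le m^{-2J}.$$

We put $\alpha=(J-h)/(J+1)$. The least $h$ allowed by (a) gives (1.3), and the least $h$ allowed by (b) gives (1.4).

**Algorithm 3.3.** Maximal-residual CQ algorithm with inertia of depth $J$

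**Step 0.** Choose $x_0\in H$. Set $y_0=x_0$, $v^1_{-1}=\dots=v^J_{-1}=0$ and $t=0$.

**Step 1.** With arbitrary convex weights $\lambda_{l,t}$ on $\mathcal A(y_t)$, compute
$$g_t=\gamma\sum_{l\in\mathcal A(y_t)}\lambda_{l,t}T_l^*(\mathrm{Id}-P_{Q_l})T_ly_t+\sigma(y_t-x_0).$$

**Step 2.** Compute
$$v^i_t=\beta_i(v^i_{t-1}-g_t)\quad(1\le i\le J),\qquad y_{t+1}=y_t+\sum_{i=1}^Jv^i_t.\tag{3.1}$$
Increase $t$ by one and return to Step 1.

**Remark 3.4.** This is a multi-step inertial method in the sense of [9], with constant coefficients. Define the polynomials
$$\mathsf Q(z)=\prod_i(1-\beta_iz)=1-\sum_r\vartheta_rz^r,\qquad\mathsf P(z)=\mathsf Q(z)\sum_i\frac{\beta_i}{1-\beta_iz},$$
and write $\mathsf P(z)/\mathsf P(1)=1+(1-z)\sum_r\vartheta'_rz^{r-1}$. Comparing generating functions shows that, with $x_t=x_0$ for $t\le0$, (3.1) is equivalent to
$$y_t=x_t+\sum_{r=1}^{J-1}\vartheta'_r(x_{t-r+1}-x_{t-r}),\qquad x_{t+1}=x_t+\sum_{r=1}^J\vartheta_r(x_{t-r+1}-x_{t-r})-\mathsf P(1)g_t.$$

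We now introduce the quantities used in the proofs. Let
$$\varphi_l(x)=\frac\gamma2\operatorname{dist}(T_lx,Q_l)^2+\frac\sigma2|x-x_0|^2,\qquad\varphi=\max_l\varphi_l,\qquad\varphi_*=\min\varphi,\qquad f=\varphi-\varphi_*.$$
The minimum is attained, each $\nabla\varphi_l$ is $2m^{-2h}$-Lipschitz, and $g_t$ is a subgradient of $f$ at $y_t$.

For $t<0$ put $y_t=x_0$ and $g_t=v^i_t=0$. Write $f_t=f(y_t)$. Define $\ell_t(x)=f_t+\langle g_t,x-y_t\rangle$ for $t\ge0$ and $\ell_t\equiv0$ for $t<0$. Every $\ell_t$ is an affine minorant of $f$, so
$$D(s,r):=f_s-\ell_r(y_s)\ge0.$$
By (3.1),
$$v^i=-\tau_iA_ig,\qquad\partial v^i=-g-v^i/\tau_i,\qquad u_t:=\sum_iv^i_t=y_{t+1}-y_t.\tag{3.2}$$

For $1\le i\le J$ put $Y^i=A_iy$, $U^i=A_iu$, $\Phi^i=A_if$ and $\ell^i=A_i\ell$. Thus $U^i_t=Y^i_{t+1}-Y^i_t$, and $\ell^i_t$ has gradient $-v^i_t/\tau_i$. Set
$$D^i_t=\Phi^i_t-\ell^i_t(Y^i_t)=\sum_{s,r\le t}\omega^i_{t-s}\omega^i_{t-r}D(s,r)\ge0,\tag{3.3}$$
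$$c^i=D^i+|v^i|^2+|A_iv^i|^2,\qquad Z^i=D^i+|A_iv^i|^2+\beta_i^{-1}\langle v^i,U^i\rangle.$$
For $0\le j\le J$, the fast energy, the slow dissipation and the local energy at level $j$ are
$$a^j=\sum_{1\le i\le j}c^i,\qquad\delta^j=\sum_{i>j}\frac{|v^i|^2}{\tau_i},\qquad e^j=a^j+\tau_j\delta^j.$$
Finally, let $\theta_j$ be the $j$-th power of a small number $\theta\in(0,1/2]$ depending only on $J$. Define the total energy and its production by
$$E^j_t=f_t+\frac12\sum_{i=1}^J|v^i_t|^2+4\sum_{1\le i\le j}\theta_iZ^i_t,\qquad p^j_t=\partial E^j_t+\theta_j\frac{e^j_t}{\tau_j}.$$

**Lemma 3.5.** *Suppose that Assumptions 3.1 and 3.2 hold and that $\theta$ is small enough. Then (i) and (ii) hold for all $t$, and (iii) and (iv) hold for $t\ge0$.*

(i) *If $1\le i\le j$ and $V=\sum_{k>j}v^k$, then $|u-V|^2+|U^i-V|^2\lesssim e^j$.*

(ii) *$E^j\lesssim f+a^j+\sum_{i>j}|v^i|^2\lesssim E^j$.*

(iii) *$p^0\le\frac J2|g|^2$.*

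(iv) *For $0\le j<J$,*
$$p^{j+1}+\theta_{j+1}\frac{D^{j+1}}{\tau_{j+1}}\le\partial E^j+\frac{\theta_j}2\Big(\delta^j+\frac{a^j}{\tau_{j+1}}\Big)\le p^j-\theta_{j+1}\frac{e^j}{\tau_j}.$$

*Proof.* Lemma 2.3 gives $v^k-A_iv^k=(\tau_kv^i-\tau_iv^k)/(\tau_k-\tau_i)$ for $k\ne i$. Hence
$$|u-U^i|\le|A_iv^i|+K\sum_k\min\{1,\tau_i/\tau_k\}|v^k|.\tag{3.4}$$
This implies (i). It also gives
$$\beta_i^{-1}|\langle v^i,U^i\rangle|\le\tfrac12|A_iv^i|^2+K\sum_k|v^k|^2,$$
which implies (ii) when $\theta$ is small.

For (iii), combine $\partial f_t\le\langle g_t,u_{t-1}\rangle$ with the identities
$$(1+1/\tau_i)^2|v^i_t|^2=|v^i_{t-1}|^2-2\langle g_t,v^i_{t-1}\rangle+|g_t|^2.\tag{3.5}$$

For (iv), put $W_t=\Phi^i_t-\ell^i_t(y_{t+1})$. Since $y_{t+1}-Y^i_t=(1+\tau_i)U^i_t$, we have $W=D^i+\beta_i^{-1}\langle v^i,U^i\rangle$. Since $\ell_t(y_t)=f_t$ for $t\ge0$, we also have $W_t=\beta_iW_{t-1}+\langle v^i_t,u_t\rangle/\tau_i$. Therefore
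$$\tau_i\partial W=-D^i+\beta_i^{-1}\langle v^i,u-U^i\rangle.$$
Convexity of the squared norm gives $\tau_i\partial|A_iv^i|^2\le|v^i|^2-|A_iv^i|^2$. Add these two relations for $i=j+1$, and use (3.4) and Young's inequality. With $o=\delta^j+a^j/\tau_{j+1}$, the result is
$$\partial Z^{j+1}\le-\frac{c^{j+1}}{2\tau_{j+1}}+K_0\,o,$$
where $K_0$ depends only on $J$. Moreover, $e^{j+1}/\tau_{j+1}\le o+c^{j+1}/\tau_{j+1}$. Thus
$$p^{j+1}\le\partial E^j+(4K_0+1)\theta_{j+1}\,o-\theta_{j+1}c^{j+1}/\tau_{j+1}.$$
The first inequality in (iv) follows if $(4K_0+1)\theta\le1/2$. The second follows from $o\le e^j/\tau_j$. □

Parts (iii) and (iv) allow a production proportional to the elapsed time. The next lemma removes this growth when the subgradients nearly lie in a subspace of dimension $k$. The power of $m$ in its bound does not depend on $j$.

**Lemma 3.6.** *Suppose that Assumptions 3.1 and 3.2 hold. Let $1\le j\le J$ and $G>0$, and let $I\subset[0,\infty)$ be an interval with at most $\tau_{j+1}$ elements on which $|g_t|\le G$. Let $S\subset H$ be a closed subspace of codimension at most $k$, and put $b_k=m^{5k+1}G$. Then*
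$$\sum_{t\in I}p^j_t\lesssim b_k^2+m\,b_k\sum_{t\in I}|P_Sg_t|.\tag{3.6}$$

*Proof.* We use induction on $j$, for all $I$, $S$ and $k$ at once. For $j=1$, Lemma 3.5 gives $p^1\le p^0\le JG^2/2$, so the sum is at most $Jb_0^2/2$.

Assume (3.6) for some $j<J$, and let $I$ have at most $\tau_{j+2}$ elements. Write
$$b=b_k,\quad\epsilon=b^2/m,\quad\tau=\tau_j,\quad M=m\tau,\quad\Pi=P_S,\quad\Pi^\perp=\mathrm{Id}-\Pi,\quad e=e^j,\quad\delta=\delta^j.$$
Since $G\le b/m$, Lemma 2.4(i) reduces our task to proving $\sum_Ip^{j+1}\lesssim b^2$ under the condition
$$\sum_I|\Pi g_t|\le b/m.\tag{3.7}$$

**Step 1: localization.** Put
$$\hat p=p^{j+1}+\frac{\theta_{j+1}}2\frac{D^{j+1}}M,\qquad\mu=\frac e\tau+\frac{D^{j+1}}M\ge0.$$
Lemma 3.5(iv) yields
$$\hat p\le p^j-\frac{\theta_{j+1}}2\mu,\qquad\hat p\le\partial E^j+\frac\delta2+\frac eM.\tag{3.8}$$

Fix once and for all a $C^2$ function $\chi$ on $\mathbb R$ that is supported in $[0,2]$, is nondecreasing on $[0,1]$, and satisfies $\chi(x)+\chi(x+1)=1$ on $[0,1]$. The weights $w^n_t=\chi(t/M-n)$, $n\in\mathbb Z$, form a partition of unity. Let $B_n=(nM,(n+1)M]\cap\mathbb Z$, so that $w^n$ is supported in $B_n\cup B_{n+1}$.

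By (3.7), (3.8), Lemma 2.4(ii) and the induction hypothesis, there is $K_1\lesssim1$ such that, for every $n$,
$$\sum_Iw^n\hat p\le K_1b^2-\frac{\theta_{j+1}}2\sum_Iw^n\mu.\tag{3.9}$$
Call a block $B_n\subset I$ *heavy* if $\sum_{B_n}\mu>10K_1b^2/\theta_{j+1}$. Call $n$ *regular* if $B_{n-2},\dots,B_{n+2}$ lie in $I$ and none of them is heavy.

If there are $r$ heavy blocks, at most $10+5r$ irregular weights are nonzero on $I$. On a heavy block the irregular weights sum to one. By (3.9), the irregular indices therefore contribute at most $K_1b^2(10+5r)-5rK_1b^2=10K_1b^2$ to $\sum_I\hat p$.

There are at most $m$ regular indices. So it is enough to prove, for each regular $n$, that
$$\sum w^n\hat p\le K\epsilon+\frac{\theta_{j+1}}2\mathcal D,\qquad\mathcal D:=\min_{t\in B_{n+2}}D^{j+1}_t.\tag{3.10}$$
Indeed, the numbers $\mathcal D$ add up to at most $\sum_ID^{j+1}/M$, and this is offset by the extra term in the definition of $\hat p$.

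**Step 2: estimates at a regular index.** Fix a regular $n$. Write $w=w^n$, so that $\sum w=M$, and put
$$\Omega=B_{n-1}\cup B_n\cup B_{n+1},\qquad\Omega^+=B_{n-2}\cup\Omega\cup B_{n+2}.$$
Regularity gives
$$\sum_{\Omega^+}e\lesssim\tau b^2=M\epsilon,\qquad\sum_{\Omega^+}\delta\lesssim b^2,\qquad\mathcal D\lesssim b^2.\tag{3.11}$$

Let $\mathcal D$ be attained at $t_*$. By Lemma 2.3, $\omega^{j+1}_{t_*-r}\ge\exp(-5)/(2M)$ for $r\in\Omega$. Similarly, $\omega^j_{t-s}\lesssim m\,\omega^{j+1}_{t_*-s}$ whenever $t\in B_{n-2}\cup\Omega$ and $s\le t$. Hence (3.3) gives, for such $t$ and an absolute constant $K_*$,
$$\sum_{s,r\in\Omega}D(s,r)\le K_*M^2\mathcal D,\qquad\sum_{r\in\Omega}\big(\Phi^j_t-\ell_r(Y^j_t)\big)\lesssim mMb^2.\tag{3.12}$$
All terms in these two sums are nonnegative.

Put $\nu=J-j\ge1$, $V=\sum_{i>j}v^i$ and $\rho=\sum_{i>j}v^i/\tau_i$. Then
$$\partial V=-\nu g-\rho,\qquad|\rho|^2\lesssim\delta/M.\tag{3.13}$$
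By (3.7) and (3.11), $|\Pi(V_t-V_s)|\lesssim b$ for $s,t\in\Omega^+$. Let $\bar x$ be the mean of $u$, or of some $U^i$ with $i\le j$, over at least $\tau$ consecutive times in $\Omega^+$. The mean of $e$ over those times is $\lesssim b^2$, so Lemma 3.5(i) gives
$$|\Pi(\bar x-V_s)|\lesssim b\qquad(s\in\Omega^+).\tag{3.14}$$

For $t\in\Omega$ define the averaged velocity
$$\hat u_t=\frac{Y^j_t-Y^j_{t-\tau}}\tau=\frac1\tau\sum_{s=t-\tau}^{t-1}U^j_s.$$
The increment $\partial(V-\nu v^j)=\nu v^j/\tau-\rho$ has norm $\lesssim\sqrt e/\tau$, and $|v^j|^2\le e$. With Lemma 3.5(i), this gives $|\hat u_t-V_t|^2\lesssim e_t+\tau^{-1}\sum_{s=t-\tau}^te_s$. Therefore
$$\sum_\Omega|\hat u-V|^2\lesssim M\epsilon.\tag{3.15}$$
We distinguish two cases.

**Case I: $|\Pi^\perp(\hat u_t-\hat u_s)|>\sqrt\epsilon$ for some $s,t\in\Omega$.** Then $k\ge1$. Put
$$\xi=\tau(\hat u_t-\hat u_s)=Y^j_t-Y^j_{t-\tau}-Y^j_s+Y^j_{s-\tau},\qquad\varsigma=\Phi^j_t-\Phi^j_{t-\tau}-\Phi^j_s+\Phi^j_{s-\tau}.$$
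We have $|\Pi^\perp\xi|>\tau b/\sqrt m$, and (3.14) gives $|\Pi\xi|\lesssim\tau b$. Hence $|\xi|\lesssim\sqrt m\,|\Pi^\perp\xi|$.

Since $\ell_r$ is affine, $\varsigma-\langle g_r,\xi\rangle$ is a signed sum of four terms of the kind appearing in the second part of (3.12). Thus
$$\sum_{r\in\Omega}|\langle g_r,\xi\rangle-\varsigma|\lesssim mMb^2.$$
Next, $g=-\partial v^j-v^j/\tau$, so summation by parts and (3.11) give $|\sum wg|\lesssim\sqrt m\,b$. Summing $\langle g_r,\xi\rangle-\varsigma$ against $w$ now shows that $M|\varsigma|\lesssim mMb^2+\sqrt m\,b|\xi|$. Consequently
$$\sum_{r\in\Omega}|\langle g_r,\xi\rangle|\lesssim mMb^2+\sqrt m\,b|\xi|.$$
Remove the component $\Pi\xi$ by means of (3.7), and divide by $|\Pi^\perp\xi|$. For $S'=S\oplus\mathbb R\,\Pi^\perp\xi$ we obtain
$$\sum_\Omega|P_{S'}g_r|\lesssim m^{5/2}b.$$
The codimension of $S'$ is at most $k-1$, and $b_{k-1}=m^{-5}b$. So (3.8), Lemma 2.4(ii) and the induction hypothesis for $S'$ yield
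$$\sum w\hat p\le\sum wp^j\lesssim b_{k-1}^2+m^{7/2}b_{k-1}b\lesssim\epsilon.$$
This proves (3.10) in Case I.

**Case II: the remaining case.** There is now a vector $\bar V$ with $|\Pi^\perp(\hat u_t-\bar V)|\le\sqrt\epsilon$ on $\Omega$. Put $\zeta=\Pi^\perp(V-\bar V)$ and $X=\sum w\delta$. By (3.15) and Lemma 3.5(i),
$$\sum_\Omega\Big(|\zeta|^2+|\Pi^\perp(u-\bar V)|^2+\sum_{i\le j}|\Pi^\perp(U^i-\bar V)|^2\Big)\lesssim M\epsilon.\tag{3.16}$$
By (3.13),
$$\nu\,\Pi^\perp g=-\partial\zeta-\Pi^\perp\rho,\qquad\sum w|\rho|^2\lesssim X/M.\tag{3.17}$$
We estimate the three parts of $\sum w\,\partial E^j$ in turn, using $|\partial w|\lesssim1/M$.

*The kinetic part.* We have $\frac12\partial|x|^2=\langle x,\partial x\rangle-\frac12|\partial x|^2$ for every sequence $x$, and $|\partial\zeta|^2\le\nu\sum_{i>j}|\partial v^i|^2$. Hence
$$\partial\Big(\frac12\sum_{i>j}|v^i|^2-\frac{|\zeta|^2}{2\nu}\Big)\le-\langle g,V-\zeta\rangle-\delta+\frac1\nu\langle\rho,\zeta\rangle.$$
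Summation by parts bounds $\sum w\,\partial|\zeta|^2$, and also $\sum w\,\partial|v^i|^2$ for $i\le j$, by $K\epsilon$. It follows that
$$\sum w\,\partial\Big(\frac12\sum_{i=1}^J|v^i|^2\Big)\le-\sum w\langle g,V-\zeta\rangle-X+K\big(\epsilon+\sqrt{X\epsilon}\big).\tag{3.18}$$

*The potential part.* Choose $\eta\in(0,1/2]$, depending only on $J$, with $K_*\|\chi''\|_\infty\eta\le\theta_{j+1}/2$. Put $q=\lfloor\eta M\rfloor$. For $m\ge m_0$ we have $q\ge\tau$ and $M\lesssim q$. Define
$$\bar u_t=\frac{y_t-y_{t-q}}q,\qquad\phi_t=\frac{w_{t+q}-w_t}q-(w_{t+1}-w_t).$$
The subgradient inequality $f_t-f_{t-q}\le q\langle g_t,\bar u_t\rangle$ gives
$$\sum w\,\partial f\le\sum w\langle g,\bar u\rangle+\sum\phi_tf_t.\tag{3.19}$$

For the first sum on the right, put $\psi=\Pi^\perp(\bar u-\bar V)$. Then
$$\bar u-(V-\zeta)=\psi+\Pi(\bar u-V).$$
By (3.7) and (3.14), $|\sum w\langle g,\Pi(\bar u-V)\rangle|\lesssim\epsilon$. By (3.16), with sums over $nM<t\le(n+2)M$,
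$$\sum|\psi|^2\lesssim M\epsilon,\qquad\sum|\partial\psi|^2\lesssim M\epsilon/q^2.$$
Hence $\sum|\partial(w\psi)|^2\lesssim\epsilon/M$. Substituting (3.17) and summing by parts, we get $|\sum w\langle g,\psi\rangle|\lesssim\epsilon+\sqrt{X\epsilon}$. Thus
$$\sum w\langle g,\bar u\rangle\le\sum w\langle g,V-\zeta\rangle+K\big(\epsilon+\sqrt{X\epsilon}\big).\tag{3.20}$$

For the last sum in (3.19), note that $\phi$ is supported in $\Omega$, has sum zero, and satisfies $|\phi|\le\|\chi''\|_\infty\eta/M$. Let $\bar\ell=M^{-1}\sum w_r\ell_r$, whose gradient is $\bar g=M^{-1}\sum wg$. The first part of (3.12) gives
$$\sum\phi_t\big(f_t-\bar\ell(y_t)\big)\le K_*\|\chi''\|_\infty\eta\,\mathcal D\le\frac{\theta_{j+1}}2\mathcal D.$$
Also $\sum\phi_t\bar\ell(y_t)=\langle\bar g,z\rangle$, where $z=\sum w_t(u_{t-1}-\bar u_t)$. From (3.16) and (3.17),
$$M|\Pi^\perp\bar g|\lesssim\sqrt\epsilon+\sqrt X,\qquad|\Pi^\perp z|\lesssim M\sqrt\epsilon.$$
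From (3.7), (3.11), (3.14) and Lemma 3.5(i),
$$M|\Pi\bar g|\le b/m,\qquad|\Pi z|\lesssim Mb.$$
Therefore
$$\sum\phi_tf_t\le\frac{\theta_{j+1}}2\mathcal D+K\big(\epsilon+\sqrt{X\epsilon}\big).\tag{3.21}$$

*The storage part.* Fix $i\le j$. The identity $\chi(x)+\chi(x+1)=1$ gives
$$\sum w\,\partial Z^i=\sum_{nM\le t<(n+1)M}(w_{t+1}-w_t)(Z^i_{t+M}-Z^i_t),$$
and the coefficients lie in $[0,K/M]$. For such $t$ let $\bar U_t=(Y^i_{t+M}-Y^i_t)/M$. Adding the inequalities $\ell^i_t(Y^i_{t+M})\le\Phi^i_{t+M}$ and $\ell^i_{t+M}(Y^i_t)\le\Phi^i_t$ yields
$$\langle v^i_{t+M}-v^i_t,\bar U_t\rangle\le\frac{\tau_i}M(D^i_t+D^i_{t+M}).$$
Hence
$$Z^i_{t+M}-Z^i_t\lesssim\sum_{s\in\{t,t+M\}}\big(e_s+|\langle v^i_s,U^i_s-\bar U_t\rangle|\big).$$
Now decompose
$$U^i_s-\bar U_t=(U^i_s-V_s)+\zeta_s+\Pi^\perp(\bar V-\bar U_t)+\Pi(V_s-\bar U_t).$$
Lemma 3.5(i), (3.16) and (3.14) then give
$$|\langle v^i_s,U^i_s-\bar U_t\rangle|\lesssim e_s+|\zeta_s|^2+\epsilon+b\,|\Pi v^i_s|.$$
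By (3.11) there is $s_0\in B_{n-2}$ with $|v^i_{s_0}|^2\lesssim\epsilon$. Since $s-s_0\ge M\ge m\tau_i$, relations (3.1) and (3.7) show that
$$|\Pi v^i_s|\le2^{-m}|v^i_{s_0}|+b/m\lesssim b/m.$$
We conclude that
$$\sum w\,\partial Z^i\lesssim\epsilon.\tag{3.22}$$

Combine (3.18)–(3.22). The terms $\sum w\langle g,V-\zeta\rangle$ cancel. By the second inequality in (3.8) and by (3.11),
$$\sum w\hat p\le-\frac X2+K\big(\epsilon+\sqrt{X\epsilon}\big)+\frac{\theta_{j+1}}2\mathcal D.$$
Young's inequality gives (3.10), and the induction is complete. □

In infinite dimension, the finite number of output sets supplies the subspace $S$ on each sufficiently short time interval. From now on, let $j=h$ if Assumption 3.2(a) holds and $j=J$ otherwise, and write $E=E^j$.

**Lemma 3.7.** *Suppose that Assumptions 3.1 and 3.2 hold. Let $-1\le t_0<t_1\le t_0+m^{J+1}$, and let $|g_t|\le G$ for $t_0<t\le t_1$. Then*
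$$E_{t_1}+\frac1{\tau_j}\sum_{t_0<t\le t_1}e^j_t\lesssim E_{t_0}+m^{2h-1}G^2.$$

*Proof.* We may assume $G>0$. Under (b), with $j=J$, apply Lemma 3.6 with $S=\{0\}$ and $k=d$, and note that $10d+2\le2h-1$.

Assume (a). Cut $(t_0,t_1]$ into at most $m^{J+1-h}$ consecutive intervals of length $\tau_h$, the last possibly shorter. To each such interval $I$ we attach a time $t$. For the last two intervals, $t=t_1$. For the others, $t$ minimizes $D^h$ over the next interval. Then $0\le t-r\le2\tau_h$ for all $r\in I$.

Let $x=Y^h_t$ and $S=\{\nabla\varphi_0(x),\dots,\nabla\varphi_N(x)\}^\perp$. Lemma 2.1(ii) and convexity give
$$|P_Sg_r|^2\le\sum_{l\in\mathcal A(y_r)}\lambda_{l,r}|\nabla\varphi_l(y_r)-\nabla\varphi_l(x)|^2\le\frac4{\tau_h^2}\big(f(x)-\ell_r(x)\big)\le\frac4{\tau_h^2}\big(\Phi^h_t-\ell_r(Y^h_t)\big).$$
By (3.3), Lemma 2.3 and the Cauchy–Schwarz inequality, $\sum_I|P_Sg_r|\lesssim(D^h_t)^{1/2}$. Lemma 3.6 with $k=N+1$ now shows that, for any $\eta\in(0,1)$,
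$$\sum_Ip^h\le\eta D^h_t+K\eta^{-1}m^{10N+14}G^2.$$
Summing over the intervals, we obtain
$$E_{t_1}-E_{t_0}+\frac{\theta_h}{\tau_h}\sum e^h\le\eta\Big(\frac1{\tau_h}\sum e^h+2D^h_{t_1}\Big)+K\eta^{-1}m^{10N+15+J-h}G^2.$$
Since $D^h_{t_1}\lesssim E_{t_1}$, the first term on the right can be absorbed by choosing $\eta$ small in terms of $J$. Finally, (a) says that $10N+15+J-h\le2h-1$. □

**Lemma 3.8.** *Suppose that Assumptions 3.1 and 3.2 hold, and that*
$$f(x)\ge\tfrac12m^{-2J}\operatorname{dist}(x,\operatorname{argmin}f)^2\qquad(x\in H).\tag{3.23}$$
*Then there is $K_2\lesssim1$ such that, for all integers $r\ge0$ and $t\ge rm^{J+1}$,*
$$E_t\lesssim(K_2/m)^rf(x_0)+\varphi_*/m.$$

*Proof.* Fix $t_0\ge-1$. Put $t_1=t_0+m^{J+1}$, $I=(t_0,t_1]$ and $\bar E=\max_IE$. By Lemma 2.1(ii) and Lemma 3.5(ii), $|g_t|^2\lesssim m^{-2h}(\bar E+\varphi_*)$ on $I$. Apply Lemma 3.7 to every initial segment of $I$. For $m\ge m_0$ the resulting term $\bar E/m$ can be absorbed, and we get
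$$\bar E+\frac1{\tau_j}\sum_Ie^j\lesssim E_{t_0}+\varphi_*/m.\tag{3.24}$$

Let $x^*$ be the minimizer of $f$ nearest to $y_{t_0}$. Put $\Lambda=\sum_{i=1}^J\tau_i$ and $z_t=y_{t+1}+\sum_i\tau_iv^i_t$. By (3.2), $\partial z=-\Lambda g$. Insert $y_t=z_{t-1}-\sum_i\tau_iv^i_{t-1}$ into the subgradient inequality and use (3.5). The terms in $|g_t|^2$ cancel, leaving
$$f_t\le\langle g_t,y_t-x^*\rangle=-\frac{\partial|z_t-x^*|^2}{2\Lambda}+\sum_i\Big(\frac{\tau_i}2\partial|v^i_t|^2+\Big(1+\frac1{2\tau_i}\Big)|v^i_t|^2\Big).$$
By (3.23), $|z_{t_0}-x^*|^2\lesssim\tau_J^2E_{t_0}$. Also, $a^j+\sum_{i>j}|v^i|^2\le\tau_Je^j/\tau_j$. Summing over $I$ and using Lemma 3.5(ii) and (3.24), we find
$$\sum_IE_t\lesssim\tau_J(E_{t_0}+\varphi_*/m).$$
Since $I$ has $m\tau_J$ elements, some $t'\in I$ satisfies
$$E_{t'}\le(K_2/m)(E_{t_0}+\varphi_*/m).$$
We take $m_0\ge2K_2$.

Start from $s_0=-1$, where $E_{-1}\lesssim f(x_0)$, and iterate. This gives times $s_r<s_{r+1}\le s_r+m^{J+1}$ with $E_{s_r}\le(K_2/m)^rE_{-1}+\varphi_*/m$. Any $t\ge rm^{J+1}$ lies in $(s_{r'},s_{r'+1}]$ for some $r'\ge r$, and (3.24) completes the proof. □

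**Theorem 3.9.** *Suppose that Assumptions 3.1 and 3.2 hold with $\sigma=0$ and $\gamma=m^{-2h}/L$. Suppose also that, for some $\kappa$ with $1\le\kappa\le m^{J-h}$,*
$$\operatorname{dist}(x,\Gamma)\le\kappa\,\Delta(x)/\sqrt L\qquad(x\in H).\tag{3.25}$$
*Then the sequence $(y_t)$ of Algorithm 3.3 converges strongly to a point of $\Gamma$, and*
$$\Delta(y_t)^2\lesssim2^{-t/m^{J+1}}\Delta(x_0)^2.$$
*For $m=\max\{m_0,\lceil\kappa^{1/(J-h)}\rceil\}$ we have $m^{J+1}\lesssim\kappa^{1/\alpha}$.*

*Proof.* Here $f=\gamma\Delta^2/2$ and $\varphi_*=0$, and (3.25) implies (3.23). Lemma 3.8 gives $E_t\lesssim2^{-t/m^{J+1}}f(x_0)$. Since $f_t+|y_{t+1}-y_t|^2\lesssim E_t$, the residual bound holds and $(y_t)$ is Cauchy. Its limit has zero residual. The last assertion follows from the definition of $\alpha$. □

**Remark 3.10.** By Hoffman's theorem [21], (3.25) holds for every consistent finite system of linear inequalities in $\mathbb R^d$. With normalized rows, the method without inertia is Motzkin's relaxation method, whose worst-case cost per halving has order $\kappa^2$. Constant inertia of depth $O(d/\varepsilon)$ lowers this to $O(\kappa^{1+\varepsilon})$, whatever the number of inequalities.

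## 4. Strong convergence result

We now drop the error bound. The anchor provides the growth condition (3.23).

**Theorem 4.1.** *Suppose that Assumptions 3.1 and 3.2 hold with $\sigma=m^{-2J}$, and let $R=\operatorname{dist}(x_0,\Gamma)$. Then, for every $t\ge(2J+1)m^{J+1}$, Algorithm 3.3 satisfies*
$$\Delta(y_t)\le\sqrt{2/\gamma}\;m^{-J}R,\qquad|y_t-x_0|^2\le(1+K/m)R^2.\tag{4.1}$$
*In particular, let $n\ge(2J+1)m_0^{J+1}$, and choose $m=\lfloor(n/(2J+1))^{1/(J+1)}\rfloor$ and $\gamma=m^{-2h}/L$. Then*
$$\Delta(y_t)\lesssim\sqrt L\,R\,n^{-\alpha}\qquad\text{for all }t\ge n.$$

*Proof.* The function $\varphi$ is $\sigma$-strongly convex, so (3.23) holds. Evaluating $\varphi$ at $P_\Gamma x_0$ gives $\varphi_*\le\sigma R^2/2$. Moreover, $f(x_0)\le\gamma LR^2/2\le R^2$. Lemma 3.8 with $r=2J+1$ therefore yields $f_t\lesssim\sigma R^2/m$. Thus
$$\frac\gamma2\Delta(y_t)^2+\frac\sigma2|y_t-x_0|^2=\varphi_*+f_t\le\frac{\sigma R^2}2\Big(1+\frac Km\Big).$$
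For $m_0\ge K$ this gives both parts of (4.1). With the stated choices, the first bound equals $\sqrt{2L}\,R\,m^{-(J-h)}$, and $n\lesssim m^{J+1}$. □

**Corollary 4.2.** *Suppose that Assumption 3.1 holds and that $J>h\ge1$ satisfy condition (a) or (b) of Assumption 3.2. For each $m\ge2$, run Algorithm 3.3 from $x_0$ with $\gamma=m^{-2h-1}$ and $\sigma=m^{-2J}$. Let $y^{(m)}$ be any iterate of index at least $(2J+1)m^{J+1}$. Then $y^{(m)}\to P_\Gamma x_0$ in norm as $m\to\infty$.*

*Proof.* Theorem 4.1 applies once $m\ge\max\{m_0,L\}$. It shows that $\Delta(y^{(m)})\le\sqrt2\,m^{h+1/2-J}R\to0$ and that $\limsup|y^{(m)}-x_0|\le R$.

The function $\Delta$ is convex and continuous, hence weakly lower semicontinuous. So every weak cluster point lies in $\Gamma$ and within distance $R$ of $x_0$, and therefore equals $P_\Gamma x_0$. Thus $y^{(m)}-x_0$ converges weakly to $P_\Gamma x_0-x_0$, and its norm tends to $R$. Strong convergence follows. □

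**Remark 4.3.** The parameters in Corollary 4.2 involve neither the operator norms nor the iterates. Strong convergence without an on-line rule is also the subject of [1, Theorem 4.6], which we do not use. As printed, Assumption 4.1(a) of [1] requires $(3\vartheta-1+6/\eta)/3<\beta\le0$ with $\vartheta>0$ and $0<\eta<1$, and no parameters satisfy this.

## 5. Examples

The following standard constructions (compare [10,15]) show how far the results can be improved. In each of them $C=H$ and $L=1$.

**Example 5.1** (no inertia). Let $H=\mathbb R^2$ and $T_1=T_2=\mathrm{Id}$. Let $Q_1,Q_2$ be lines through the origin at an angle $\vartheta$ with $\sin^2\vartheta=1/(n+1)$, and let $x_0\in Q_1$ be a unit vector. Unit steps along (1.2) are alternating projections, so
$$\Delta(x_t)=\cos^t\vartheta\,\sin\vartheta\ge\big(3(n+1)\big)^{-1/2}\qquad(t\le n).$$
The exponent without inertia is thus $1/2$ even for $N=d=2$. Here $\kappa$ has order $1/\vartheta$, and halving the residual takes order $\kappa^2$ steps.

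**Example 5.2** (no exponent above one). Consider any method in which $y_t-x_0$ is a prescribed linear combination of the directions (1.2) at $y_0,\dots,y_{t-1}$. This includes anchored inertial schemes of any depth with prescribed, possibly time-varying, coefficients.

Take $H=\mathbb R$, $N=1$, $Q_1=\{0\}$, $x_0=1$ and $T_1x=sx$ with $0<s\le1$. Then $y_n=p(s^2)$ for a polynomial $p$ of degree at most $n$ with $p(0)=1$. Bernstein's inequality states that $|r'(0)|\le\deg r\cdot\max_{[-1,1]}|r|$ for every real polynomial $r$. Applied to $r(s)=sp(s^2)$, it provides an $s$ for which
$$\Delta(y_n)\ge\frac R{2n+1}.$$
Hence the limiting exponent $1$ in (1.4) is optimal.

**Example 5.3** ($N$ or $d$ must enter). Let $H=\mathbb R^{n+1}$, $N=n+1$ and $x_0=0$. Let $T_l$ be the $l$-th coordinate functional and $Q_l=[c_l,\infty)$, with distinct numbers $c_l\in[1,2]$.

For a method that stays in the span of its earlier directions, each direction (1.2) introduces at most one new coordinate. Some coordinate of $y_n$ therefore vanishes, and
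$$\Delta(y_n)\ge1\ge\frac R{2\sqrt{n+1}}.$$
So no exponent above $1/2$ can hold with constants independent of both $N$ and $d$.

## 6. Conclusion

Constant multi-step inertia of sufficient depth improves the order of convergence of the maximal-residual CQ iteration for consistent problems. As the depth grows, the exponent tends to the optimal value $1$ in each finite dimension. In an arbitrary Hilbert space with a fixed number of output sets, the guaranteed exponent tends to $2/3$.

The results concern orders of convergence, and the constants are too large to guide practical tuning. We have not determined where in $[2/3,1]$ the best exponent in Hilbert space lies, nor the least depth at which acceleration begins.
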